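# HOW MANY SPURIOUS SUBGROUPS DOES A SUBGROUP-EFFECTS MODEL FIND IN A RANDOMIZED TRIAL?

Claude

*Autonomous unpublished manuscript*

Subgroup-effects models describe personal treatment effects by a normal mixture whose weights depend on baseline covariates. The mixture acts on the treated arm only, so it can mistake prognosis for response to treatment. This paper determines how many spurious subgroups result. We consider a randomized trial with normal errors, normal personal effects and no subgroups, in which a smooth prognostic function of bounded continuous covariates is left unadjusted. The fitted subgroups have constant mean effects, and their number $\hat K$ minimizes a Bayesian information criterion (BIC). Suppose the unadjusted function depends on $m$ linear indices and satisfies a curvature condition. With at least twice the usual penalty, $\log\hat K/\log n$ converges to $(m+1)/(m+5)$, $(m+1)/(m+9)$ or $0$, according as the variance of the personal effects is below, equal to or above the unadjusted prognostic variance. In the first case the exact order is $(n/\log n)^{(m+1)/(m+5)}$. For the usual BIC the lower bounds remain valid, and the exact order holds under an explicit inequality that is automatic for one covariate. We also give an example in which linear covariate adjustment raises the exponent from $1/3$ to $3/7$.

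*Key words and phrases.* BIC, covariate adjustment, mixture of experts, model misspecification, phase transition, subgroup analysis.

## 1. Introduction

Let $(y_i,x_i,z_i)$, $i=1,\dots,n$, be the records of a two-arm randomized trial, where $y_i$ is the outcome, $x_i\in\{0,1\}$ is the treatment and $z_i$ is a vector of $d$ baseline covariates. The subgroup-effects model (SGEM) of Zhou et al. (2022), with constant subgroup means, is

$$
y_i=x_i\beta_i+z_{0i}^\top\alpha+\varepsilon_i,\qquad
\beta_i\mid z_i\sim\sum_{k=1}^K\pi_k(z_i)\,\mathcal N(\mu_k,\sigma_k^2),\qquad
\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2). \tag{1.1}
$$

Here $z_{0i}$ holds the adjustment terms, the weights $\pi_k$ follow a multinomial logistic membership model, and $K$ may be selected by BIC.

Randomization makes the difference between arm means valid whatever is left out of $z_{0i}$. Zhou et al. (2022, Section 2.1) remark that in a randomized trial the adjustment set of the SGEM may likewise be empty. However, the membership model enters the likelihood of treated subjects only. A covariate that predicts the outcome in both arms can therefore be used to fit the treated arm, and it then appears to predict the treatment effect. We ask how many subgroups are created in this way, and what they estimate.

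The calcium supplementation trial analyzed by Zhou et al. (2022) motivates the question. Its outcome is blood lead in the third trimester of pregnancy. Blood lead in the first trimester enters the membership model but not the outcome model. The fit reports benefit among women with low baseline lead and harm among women with high baseline lead.

BIC is consistent for the order of correctly specified mixtures under regularity conditions (Keribin (2000), Gassiat and van Handel (2013)). When no finite order is correct, the estimated order can diverge; see Leroux (1992) for penalized likelihood and Cai, Campbell and Broderick (2021) for posterior distributions. Simulations show that omitted direct covariate effects distort latent class analyses (Kim et al. (2016), Nylund-Gibson and Masyn (2016)). Ohnishi and Li (2026) respond to the model dependence of subgroup counts by changing the estimand. These works do not give the growth rate of the selected order.

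Rates are available for related problems. Jiang and Tanner (1999) and Norets and Pati (2017) bound the approximation error of covariate-dependent mixtures, and Dar (2025) studies constant experts with hard routing. Davydov (2012) identified $K^{-2/(d+1)}$ as the best general order of approximation by step functions on $K$ convex cells; see also Davydov, Kozynenko and Skorokhodov (2020). The order $(n/\log n)^{1/3}$ is familiar from description-length selection of regular histograms (Hall and Hannan (1988)). To our knowledge, matching polynomial bounds have not been obtained for the order selected in a mixture with covariate-dependent weights. Such weights can interpolate smoothly, so a step-function rate need not apply to them.

We obtain three results for a trial with normal errors, no subgroups and a smooth unadjusted prognostic function. (i) If the personal effects vary less than this function, a curvature condition forces BIC to select polynomially many subgroups. The order is exact under an explicit inequality on the penalty, which the usual BIC satisfies for one covariate. (ii) With the same curvature condition and a doubled penalty, the exponent has a phase transition where the two variances are equal, and takes a third value at that point. (iii) With a doubled penalty, or the usual one and $d\le2$, the fitted law of personal effects has an explicit limit centered at the average effect plus the unadjusted prognosis. No bounds are imposed on the parameters, and $K$ ranges from $1$ to $n$.

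Section 2 sets up the trial and the selection rule. Section 3 states the theorems, Section 4 illustrates them and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. Formulation

**2.1. *A trial without subgroups.*** The data are generated by

$$
y_i=g(z_i)+x_i\beta_i+e_i,\qquad \beta_i\sim\mathcal N(\beta,\omega^2),\qquad e_i\sim\mathcal N(0,\sigma^2), \tag{2.1}
$$

where $\sigma>0$, $\omega\ge0$, and all $z_i,\beta_i,e_i$ are mutually independent and independent of the assignment. The personal effects thus form a single group unrelated to the covariates. The case $\beta=\omega=0$ is a treatment that does nothing to anyone.

The analyst adjusts for $z_{0i}=u(z_i)$, where $u$ is a fixed vector of $q_0$ functions including the intercept. Examples are $u(z)=1$ and $u(z)=(1,z^\top)^\top$. Let $\alpha^*$ minimize $\mathbb E\{g(z)-u(z)^\top\alpha\}^2$, and define the *unadjusted prognosis* and its variance by

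$$
r(z)=g(z)-u(z)^\top\alpha^*,\qquad \rho^2=\mathbb E\,r(z)^2 .
$$

We have $\rho>0$ when a prognostic covariate is omitted, and also when a nonlinear effect is adjusted linearly.

**2.2. *Maximum likelihood and selection of the number of subgroups.*** Put $z_2=(1,z^\top)^\top$ and $\pi_k(z)=\exp(z_2^\top\zeta_k)/\sum_l\exp(z_2^\top\zeta_l)$. With $\phi(\cdot;v)$ the $\mathcal N(0,v)$ density, the log-likelihood of (1.1) is

$$
\ell(\Theta)=\sum_{x_i=0}\log\phi(y_i-z_{0i}^\top\alpha;\sigma_\varepsilon^2)
+\sum_{x_i=1}\log\sum_{k=1}^K\pi_k(z_i)\,\phi(y_i-z_{0i}^\top\alpha-\mu_k;\sigma_\varepsilon^2+\sigma_k^2).
$$

Let $\ell_K$ be its supremum over all parameters of order $K$. The placebo arm keeps $\sigma_\varepsilon^2$ away from zero, so $\ell_K$ is finite for large $n$. The model has $(d+3)K+q_0-d$ free parameters. For a fixed $\lambda\ge1$, let $\hat K$ be any minimizer over $1\le K\le n$ of

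$$
\mathrm{BIC}_\lambda(K)=-2\ell_K+\lambda\{(d+3)K+q_0-d\}\log n .
$$

The usual BIC, used by Zhou et al. (2022), has $\lambda=1$. The supremum need not be attained, so a *fit* is any $\hat\Theta$ of order $\hat K$ with $\ell(\hat\Theta)\ge\ell_{\hat K}-1$.

## 3. Theoretical results

We use the following conditions.

**(C1)** The data follow (2.1), and $\lfloor pn\rfloor$ randomly chosen subjects are treated, with $0<p<1$. The $z_i$ have a common density on $[-1,1]^d$ that is bounded away from zero and infinity.

**(C2)** The functions $g$ and $u$ are infinitely differentiable on $\mathbb R^d$, the matrix $\mathbb E\,u(z)u(z)^\top$ is nonsingular, and $\rho>0$.

**(C3)** On the cube, $r(z)=h(Az)$, where $A$ is an $m\times d$ matrix of rank $m$ and $h$ is infinitely differentiable on $\mathbb R^m$. For some interior point $z^\circ$, the bordered Hessian

$$
\begin{pmatrix}0&\nabla h^\top\\ \nabla h&\nabla^2h\end{pmatrix}
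$$

is nonsingular at $Az^\circ$.

For $m=1$, (C3) says that $r$ is a nonconstant function of one index. It therefore follows from (C2) when $d=1$. For $m\ge2$, it says that a level set of $h$ has nonzero Gaussian curvature at one point. Taking $m=d$ and $A=I$ imposes no index structure. Define

$$
\eta=1+(1-p)\frac{(\rho^2-\omega^2)_+}{\sigma^2+\omega^2}.
$$

Theorem 1 covers, in particular, every constant treatment effect.

**THEOREM 1.** *Assume (C1)–(C3), $\omega<\rho$ and $\lambda\ge1$. Put $\gamma=(m+1)/(m+5)$. There is $c>0$ such that*

$$
P\{\hat K\ge c(n/\log n)^\gamma\}\to1 .
$$

*If, in addition,*

$$
\lambda\eta>\frac{2(d+1-\gamma)}{d+3}, \tag{3.1}
$$

*then there is $C<\infty$ such that $P\{\hat K\le C(n/\log n)^\gamma\}\to1$.*

Inequality (3.1) always holds if $d=1$ or $\lambda\ge2$. For the usual BIC it also holds if $d=2$ and $\eta>16/15$, and in every dimension if $\eta\ge2$. Thus, with one incompletely adjusted covariate and a constant effect, the usual BIC selects a number of subgroups of exact order $(n/\log n)^{1/3}$.

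The next theorem shows that enough real variation in the personal effects sharply reduces the number of subgroups found.

**THEOREM 2.** *Assume (C1)–(C3) and $\lambda\ge2$. Then, in probability,*

$$
\frac{\log\hat K}{\log n}\longrightarrow
\begin{cases}
(m+1)/(m+5),&\omega<\rho,\\
(m+1)/(m+9),&\omega=\rho,\\
0,&\omega>\rho .
\end{cases}
$$

*For $1\le\lambda<2$, these values remain asymptotic lower bounds in probability.*

Informally, the transition comes from the error variance shared by the two arms. The placebo arm pulls $\sigma_\varepsilon^2$ toward $\sigma^2+\rho^2$, and no treated component may have variance below $\sigma_\varepsilon^2$. The true conditional variance in the treated arm is $\sigma^2+\omega^2$. If $\omega>\rho$, there is room to blend components, and smooth weights track $r$ with few of them. If $\omega<\rho$, blending adds variance to a fit that already has too much, and the step-function rate applies. At equality the cost of the added variance is of second order.

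We next identify what the subgroups estimate. Let $\hat G_z=\sum_k\hat\pi_k(z)\mathcal N(\hat\mu_k,\hat\sigma_k^2)$ be the fitted law of the personal effect at $z$. Write $d_L$ for the Lévy distance and $\mathbb E_z$ for the average over a new covariate vector.

**THEOREM 3.** *Assume (C1), (C2) and $\lambda\ge1$. Then $\hat K\to\infty$ in probability. If also $\lambda>2d/(d+3)$, then*

$$
\mathbb E_z\,d_L\Big(\hat G_z,\ \mathcal N\big(\beta+r(z),(\omega^2-\rho^2)_+\big)\Big)\to0\quad\text{in probability}.
$$

The additional condition holds for the usual BIC when $d\le2$, and for $\lambda\ge2$ in every dimension. The true law is $\mathcal N(\beta,\omega^2)$ at every $z$, so all dependence of the limit on $z$ is spurious. Averaging over $z$ gives the following consequence.

**COROLLARY 1.** *Assume (C1), (C2), $\lambda\ge1$, $\lambda>2d/(d+3)$ and $\beta=\omega=0$. Let $a>0$ satisfy $P\{|r(z)|=a\}=0$. The fitted population shares $\mathbb E_z\hat G_z\{(a,\infty)\}$ and $\mathbb E_z\hat G_z\{(-\infty,-a)\}$ converge in probability to $P\{r(z)>a\}$ and $P\{r(z)<-a\}$.*

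Both limits are positive for small $a$, since $r$ has mean zero and positive variance. An inert treatment is therefore reported to help some patients and to harm others.

## 4. Illustrations

**4.1. *Adjustment can increase the number of subgroups.*** Let $z=(v_1,v_2)^\top$ be uniform on $[-1,1]^2$, put $t=v_1+2v_2$, and take $g(z)=t^3$. Set $\sigma=1$, $\beta=\omega=0$ and $p=1/2$, and use the usual BIC.

With $u=1$ we have $r=t^3$, $\rho^2=205/7$ and $m=1$.

With linear adjustment, $\mathbb E(gv_1)=23/15$ and $\mathbb E(gv_2)=34/15$ give

$$
r=t^3-\tfrac{23}{5}t+\tfrac{12}{5}v_2,\qquad \rho^2=\tfrac{716}{105}.
$$

In the coordinates $(t,v_2)$ the bordered Hessian has determinant $-6t(12/5)^2$, so now $m=2$.

In both analyses $\eta>4$, and (3.1) holds. By Theorem 1, adjustment raises the exact order of $\hat K$ from $(n/\log n)^{1/3}$ to $(n/\log n)^{3/7}$. It removes more than three quarters of the prognostic variance, but it bends level sets that were straight.

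**4.2. *The calcium supplementation trial.*** Zhou et al. (2022, Table 5) report effects of $-1.782$ in a subgroup with low baseline lead and $2.424$ in a subgroup with high baseline lead. If baseline lead predicts later lead positively, this is the sign pattern that Theorem 3 produces without any treatment effect.

We have not reanalyzed these data. Our results are asymptotic, and that analysis includes adjustment variables outside our formulation, so we do not conclude that its subgroups are false. The two explanations could be examined by adjusting flexibly for baseline lead, or by comparing the arms within strata of baseline lead.

## 5. Discussion

Randomization does not protect the SGEM against unadjusted prognosis in its membership covariates. This does not contradict the theory of Zhou et al. (2022), which assumes a correct model. It suggests that membership covariates should enter the outcome model flexibly, since Section 4.1 shows that linear terms may not suffice. Another option is to let the latent classes act on both arms, as in Shen and He (2015).

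Our results concern the globally maximized likelihood with constant subgroup means, and do not describe the path of a particular algorithm. For the usual BIC, we have not proved matching upper bounds when $\omega\ge\rho$ or when (3.1) fails. A sharper form of Lemma 5 below would be one way to close this gap.

## APPENDIX: PROOFS

Conditions (C1) and (C2) hold throughout. Positive constants $c,C$ may change between lines but do not depend on $n$, $K$ or $\Theta$. "With high probability" (w.h.p.) means with probability tending to one.

### A.1. Reduction to a tempered likelihood

Rescaling $y$ shifts all $\ell_K$ equally, so assume $\sigma^2+\omega^2=1$. Number the treated subjects $1,\dots,n_1$ and put $\xi_i=\beta_i-\beta+e_i\sim\mathcal N(0,1)$. Write

$$
s=\sigma_\varepsilon^2,\qquad V=\sigma^2+\rho^2,\qquad s^*=\min(V,\eta),\qquad r_\alpha=\beta+g-u^\top\alpha .
$$

Thus $s^*=\eta>1$ if $\omega<\rho$, and $s^*=V\le1=\eta$ otherwise. Let $R(\alpha)$ be the placebo residual sum of squares. Our benchmark is

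$$
\ell^\circ=\sum_{i>n_1}\log\phi(y_i-z_{0i}^\top\alpha^*;s^*)+\sum_{i\le n_1}\log\phi(\xi_i;\eta).
$$

Every parameter satisfies $\ell(\Theta)\le-(n/2)\log(2\pi s)-R(\alpha)/(2s)$. W.h.p., $R(\alpha)\ge cn(1+\|\alpha\|^2)$ for all $\alpha$, and $\ell_K\ge\ell_1\ge-Cn$ for all $K$. Hence, w.h.p., every $\Theta$ with $\ell(\Theta)\ge\ell_1-1$ has $\alpha$ in a fixed ball and $s$ in a fixed compact subinterval of $(0,\infty)$. Take these sets to contain $\alpha^*$ and $s^*$ in their interiors. Call a parameter *admissible* if $\alpha$ and $s$ lie in them. Only admissible parameters need be considered.

Let $b_0=1/(2\eta)$. For $b\in[b_0,1]$ put $w_k=1/\{b(s+\sigma_k^2)\}$. For admissible parameters $w_k\le W$, where $W\ge1$ is a constant. Define

$$
L(\xi,z;\alpha,\mu,w)=\frac{\phi(\xi+r_\alpha(z)-\mu;1/w)}{\phi(\xi;1)},
$$

$$
f_b(\xi,z)=\sum_k\pi_k(z)L(\xi,z;\alpha,\mu_k,w_k)^b,\qquad
U_b=\sum_{i\le n_1}\log f_b(\xi_i,z_i).
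$$

**LEMMA 1.** *W.h.p., every admissible parameter satisfies*

$$
\ell(\Theta)\le\ell^\circ+U_{1/\eta}-cn\{\|\alpha-\alpha^*\|^2+(s-s^*)^2\}+\log n. \tag{A.1}
$$

*If $\omega=\rho$, it also satisfies, for all $\kappa\in[0,1/2]$,*

$$
\ell(\Theta)\le\ell^\circ+U_{1-\kappa}-cn\|\alpha-\alpha^*\|^2+Cn\kappa^2+2\log n. \tag{A.2}
$$

*Proof.* For $w=1/(bv)$,

$$
\phi(y;v)=(2\pi)^{-1/2}v^{-(1-b)/2}b^{b/2}\{w^{1/2}e^{-wy^2/2}\}^b .
$$

Apply this with $v=s+\sigma_k^2$ and bound $v^{-(1-b)/2}$ by $s^{-(1-b)/2}$. We obtain $\ell(\Theta)\le B_b(\alpha,s)+U_b$, where

$$
B_b(\alpha,s)=-\frac n2\log2\pi-\frac{n-bn_1}{2}\log s-\frac{R(\alpha)}{2s}+\frac{bn_1}{2}\log b-\frac b2\sum_{i\le n_1}\xi_i^2 .
$$

Take $b=1/\eta$. Then $B_b(\alpha^*,s^*)=\ell^\circ$. The maximizer of $B_b$ consists of the placebo least squares estimate $\tilde\alpha$ and $\tilde s=R(\tilde\alpha)/(n-bn_1)$. It is within $O_p(n^{-1/2})$ of $(\alpha^*,s^*)$, because $(1-p)V/(1-p/\eta)=s^*$. Moreover,

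$$
B_b(\tilde\alpha,\tilde s)-B_b(\alpha,s)=\frac{R(\alpha)-R(\tilde\alpha)}{2s}+\frac{n-bn_1}{2}\Big(\frac{\tilde s}{s}-1-\log\frac{\tilde s}{s}\Big).
$$

W.h.p., on the admissible set this lies between two positive multiples of $n\{\|\alpha-\tilde\alpha\|^2+(s-\tilde s)^2\}$. Therefore

$$
B_{1/\eta}(\alpha,s)\le\ell^\circ+O_p(1)-cn\{\|\alpha-\alpha^*\|^2+(s-s^*)^2\}
$$

uniformly, which gives (A.1).

If $\omega=\rho$, then $s^*=\eta=1$. Since $(1-\kappa)\log(1-\kappa)\le-\kappa+\kappa^2$,

$$
B_{1-\kappa}-B_1\le Cn\kappa|s-1|+n\kappa^2+\kappa\Big|\sum_{i\le n_1}(\xi_i^2-1)\Big| .
$$

The sum is $O_p(n^{1/2})$. The arithmetic–geometric mean inequality and the preceding bound on $B_1$ give (A.2). ∎

### A.2. The loss from too few subgroups

The next lemma is a bracketing argument in the manner of Wong and Shen (1995). Expectations of functions of $f_b$ are over a new pair $(\xi,z)$. Put $T_n=2(\log n)^{1/2}$, so that $\max_i|\xi_i|\le T_n$ w.h.p.

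**LEMMA 2.** *W.h.p., for all $K\le n$, all admissible parameters of order $K$ and all $b\in[b_0,1]$,*

$$
U_b\le CK\log n-2n_1(1-\mathbb Ef_b^{1/2}).
$$

*Proof.* Work on $\{|\xi|\le T_n\}$, with indicator $\chi$. There $L\le W^{1/2}n^2$. If $w<n^{-8/b_0}$ or $|\mu|>n^{8/b_0}$, then $L^b\le n^{-2}$ for large $n$. On the remaining set, $L^b$ is Lipschitz in $(b,\alpha,\mu,w)$ with constant $n^C$. Hence there are at most $n^C$ functions $\bar L$ such that each $L^b$ satisfies $L^b\le\bar L\le L^b+2n^{-2}$ for one of them.

For the weights, let $M=n^6$ and divide $[-1,1]^d$ into $M^d$ congruent cubes. The ratio $\psi_{kl}=\pi_k/(\pi_k+\pi_l)$ is a logistic function of $z_2^\top(\zeta_k-\zeta_l)$. Call two values of $\zeta$ equivalent if all the integers $\lfloor M\psi_{kl}\rfloor$ agree at all vertices of the cubes. A class is determined by the signs of at most $n^C$ affine functions on $\mathbb R^{K(d+1)}$, so there are at most $n^{CK}$ classes.

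On a cube, $\psi_{kl}$ takes its extreme values at vertices. Replacing $\zeta$ by an equivalent value therefore changes $\psi_{kl}(z)$ by at most $1/M$ plus its oscillation on the cube containing $z$. As $\psi_{kl}$ is monotone in each coordinate, these oscillations telescope along diagonals and sum to at most $dM^{d-1}$. Also,

$$
\pi_k=\Big\{1+\sum_{l\ne k}(\psi_{kl}^{-1}-1)\Big\}^{-1}
$$

has partial derivatives $\pi_k^2/\psi_{kl}^2\le1$. Thus the pointwise supremum $\bar\pi_k$ over a class satisfies $\mathbb E\sum_k(\bar\pi_k-\pi_k)\le CK^2/M\le Cn^{-4}$.

There are at most $n^{CK}$ functions $\bar f=\sum_k\bar\pi_k\bar L_k$. Each $f_b$ lies below one with $\mathbb E(\bar f-f_b)\chi\le Cn^{-2}$, and hence $\mathbb E\bar f^{1/2}\chi\le\mathbb Ef_b^{1/2}+C/n$. Markov's inequality and a union bound show that, w.h.p.,

$$
\prod_{i\le n_1}\bar f(\xi_i,z_i)^{1/2}\le n^{CK}(\mathbb E\bar f^{1/2}\chi)^{n_1}
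$$

for all $K$ and all $\bar f$. Take logarithms and use $\log x\le x-1$. ∎

With $a=\mu-r_\alpha(z)$, a Gaussian integral gives

$$
\mathbb E(L^b\mid z)=\frac{w^{b/2}}{(1-b+bw)^{1/2}}\exp\Big\{-\frac{b(1-b)wa^2}{2(1-b+bw)}\Big\}. \tag{A.3}
$$

For fixed $(a,w)$ this is convex in $b$ and equals one at $b=0$ and $b=1$. At $b=1/2$ it is at most $1-c\min\{1,a^2+(w-1)^2\}$. Consequently, for $b\in[b_0,1]$,

$$
1-\mathbb Ef_b^{1/2}\ge\tfrac12(1-\mathbb Ef_b)\ge c(1-b)D_b, \tag{A.4}
$$

where

$$
D_b=\mathbb E_z\sum_k\pi_k(z)\min\{1,(\mu_k-r_\alpha(z))^2+(w_k-1)^2\}.
$$

We now need a version of the saturation bound of Davydov (2012) that allows soft weights and is uniform in $\alpha$.

**LEMMA 3.** *Under (C3), every admissible parameter of order $K$ satisfies*

$$
\|\alpha-\alpha^*\|^2+D_b\ge cK^{-4/(m+1)} .
$$

*Proof.* The bordered Hessian $H$ of $r$ at $z^\circ$ has rank $m+1$. Let $h_0$ be its smallest positive singular value. Choose a ball $O$ about $z^\circ$, inside the cube and of diameter at most one, and a neighborhood of $\alpha^*$, both small enough that:

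- the oscillation of $r_\alpha$ on $O$ is at most one;
- the bordered Hessian of $r_\alpha$ on $O$ is within $h_0/(2d+2)$ of $H$ in operator norm.

The lemma is immediate for $\alpha$ outside this neighborhood. For $\alpha$ inside it, we claim that every convex $S\subset O$ and every $\mu$ satisfy

$$
\int_S\min\{1,(r_\alpha-\mu)^2\}\ge c|S|^{1+4/(m+1)}, \tag{A.5}
$$

where $|S|$ is the volume.

Projecting $\mu$ onto the closed range of $r_\alpha$ on $O$ does not increase the integrand and makes the truncation inactive. Assume $|S|>0$ and put $\epsilon^2=|S|^{-1}\int_S(r_\alpha-\mu)^2$. By John's ellipsoid theorem, $S$ contains a rectangular box of volume at least $c|S|$. Choose orthonormal coordinates in which this box is $\prod_j[0,3a_j]$. Let $\Delta_j$ be the forward difference of step $a_j$ in direction $j$.

Form a symmetric matrix $\tilde H$, indexed by $0,\dots,d$, with $\tilde H_{00}=0$. Its entries $\tilde H_{0j}$ and $\tilde H_{jl}$ are the averages over $\prod_j[0,a_j]$ of $\Delta_jr_\alpha/a_j$ and $\Delta_j\Delta_lr_\alpha/(a_ja_l)$. Each is an average of the corresponding derivative at points of $O$. So $\tilde H$ is within $h_0/2$ of the rotated $H$ in operator norm, and some minor of $\tilde H$ of size $m+1$ has modulus at least $c$.

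On the other hand, differences annihilate $\mu$. With $a_0=1$, the Cauchy–Schwarz inequality gives $|\tilde H_{jl}|\le C\epsilon/(a_ja_l)$. Since all $a_j\le1$, every minor of size $m+1$ has modulus at most

$$
C\epsilon^{m+1}\prod_{j=1}^da_j^{-2}\le C\epsilon^{m+1}|S|^{-2}.
$$

Hence $\epsilon^2\ge c|S|^{4/(m+1)}$, which is (A.5).

Let $\mathsf g_1,\dots,\mathsf g_K$ be independent standard Gumbel variables. Then $\pi_k(z)$ is the probability that $k$ maximizes $z_2^\top\zeta_l+\mathsf g_l$ over $l$ (McFadden (1974)). Almost surely, the sets $S_k\subset O$ on which $k$ is the maximizer are convex and partition $O$ up to null sets. By (C1), (A.5) and convexity,

$$
D_b\ge c\,\mathbb E\sum_k|S_k|^{1+4/(m+1)}\ge cK^{-4/(m+1)} . \qquad∎
$$

### A.3. The gain from too many subgroups

The constant in Lemma 2 is too large to compare with the BIC penalty, so we need a finer count. Let $\mathcal Z$ be the set of $\zeta$ whose $K$ intercepts are strictly increasing. By relabeling and continuity, restricting to $\mathcal Z$ does not change $\ell_K$. For a labeling $\delta\in\{1,\dots,K\}^{n_1}$, put

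$$
\bar P(\delta)=\sup_{\zeta\in\mathcal Z}\prod_{i\le n_1}\pi_{\delta_i}(z_i).
$$

The sum of these numbers is a Shtarkov sum; see Chardon, Pathak and Zhivotovskiy (2026) for sharp bounds in binary logistic regression. We use two known devices: random shifts, which turn the sum into a count of regions, and minimum-norm compression (Daniely and Shalev-Shwartz (2014)).

**LEMMA 4.** *For $n\ge d+1$, $K\le n$ and any covariate values, $\sum_\delta\bar P(\delta)\le(en)^{K(d+1)}/K!$.*

*Proof.* Take independent standard Gumbel variables $\mathsf g_{ik}$. Say that $\zeta$ *produces* $\delta$ if, for each $i$, $\delta_i$ is the unique maximizer of $z_{2i}^\top\zeta_k+\mathsf g_{ik}$. This event has probability $\prod_i\pi_{\delta_i}(z_i)$. Hence $\sum_\delta\bar P(\delta)$ is at most the expected number of labelings produced by $\mathcal Z$. By symmetry, the latter is $1/K!$ times the expected number of pairs, consisting of a labeling and a strict ordering of the intercepts, realized by some $\zeta$.

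Fix the $\mathsf g_{ik}$. There are finitely many realized pairs, so all can be realized with a common margin $\epsilon>0$ in their defining inequalities. Consider the polyhedra

$$
\{\zeta:z_{2i}^\top\zeta_k+\mathsf g_{ik}\ge z_{2i}^\top\zeta_l+\mathsf g_{il}+\epsilon\ \text{ for all }l\ne k\},\qquad
\{\zeta:\zeta_{k,1}\ge\zeta_{l,1}+\epsilon\}.
$$

There are at most $nK+K^2\le2nK$ of them. Each realized pair defines a nonempty intersection of some of them, and different pairs define disjoint intersections.

Put $q=K(d+1)$. The point of minimum norm in such an intersection is a nonnegative combination of inward normals of active constraints. By Carathéodory's theorem, at most $q$ normals suffice. The point is therefore also the point of minimum norm in an intersection of at most $q$ of the polyhedra. It determines the pair, so the number of pairs is at most

$$
\sum_{j\le q}\binom{2nK}{j}\le(2enK/q)^q\le(en)^q . \qquad∎
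$$

**LEMMA 5.** *If $\eta>1$, fix $t\in(1,\eta)$ and put $\Gamma_K=\{(d+1)\log n-\log K\}/t$. If $\eta=1$, put $\Gamma_K=(d+2)\log n-2\log K$. W.h.p., for all $K\le n$,*

$$
\ell_K\le\ell^\circ+K\Gamma_K+CK\log\log n+C\log n .
$$

*Proof.* Put $t=1$ when $\eta=1$, and let $\theta=t/\eta\le1$. Condition on the covariates and fix an admissible $\alpha$. For a set $I$ of $N\ge1$ treated subjects, let

$$
\Lambda_I=\sup_{\mu,\ w\le W}\prod_{i\in I}L(\xi_i,z_i;\alpha,\mu,w),\qquad \chi_I=1\{\max_{i\in I}|\xi_i|\le T_n\},
$$

and let $\Lambda_\emptyset=1$. We first show that

$$
\mathbb E\Lambda_I^\theta\chi_I\le
\begin{cases}C\log n,&\theta<1,\\ CN\log n,&\theta=1.\end{cases} \tag{A.6}
$$

When $\chi_I=1$ and $n$ is large, the values $\xi_i+r_\alpha(z_i)$ lie in $[-2T_n,2T_n]$. The maximizing $\mu$ is their mean. The maximizing $w$ is the smaller of $W$ and their inverse sample variance, so it lies in $[(2T_n)^{-2},W]$.

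Use a grid of mesh $N^{-1/2}$ in $(\mu,\log w)$ that contains $(0,\log W)$. Round the maximizing $\mu$ toward zero and the maximizing $\log w$ upward. The first rounding costs at most $W/2$ in log-likelihood. The second costs nothing if $w=W$, and otherwise costs $N(e^x-1-x)/2\le1$ for some $x\in[0,N^{-1/2}]$. Thus $\Lambda_I^\theta\chi_I\le C\sum\prod_{i\in I}L^\theta$, where the sum is over the at most $CN\log n$ grid points in the stated range.

If $\theta=1$, each product has mean one, which proves the second case of (A.6). If $\theta<1$, let $\bar r$ be the average of $r_\alpha(z_i)$ over $I$. By (A.3), each product has mean at most

$$
\exp\big[-cN\min\{(\log w)^2,|\log w|\}-cNw(\mu-\bar r)^2\big].
$$

Summing over $\mu$ contributes a factor at most $C(1+w^{-1/2})\le CT_n$. The remaining sum over $w$ is bounded by a constant. This proves (A.6).

Now expand the mixture over labelings. Jensen's inequality gives, for $\zeta\in\mathcal Z$,

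$$
e^{tU_{1/\eta}}\le\sum_\delta\bar P(\delta)\prod_{k=1}^K\Lambda_{I_k}^\theta,\qquad I_k=\{i:\delta_i=k\}.
$$

For each $\delta$ the factors are independent. By Lemma 4 and (A.6), the mean of the right side, restricted to $\max_i|\xi_i|\le T_n$, is at most $(en)^{K(d+1)}(C\log n)^K/K!$ when $\theta<1$. When $\theta=1$, there is an additional factor of at most $\prod_k(|I_k|+1)\le(2n/K)^K$.

Apply Markov's inequality and a union bound over $K\le n$ and an $n^{-2}$-net of admissible $\alpha$. Moving $\alpha$ by $n^{-2}$ changes $\sum_k\log\Lambda_{I_k}$ by at most $CT_n/n$, since the maximizing means lie in $[-2T_n,2T_n]$. Using $\log K!\ge K\log K-K$, we obtain

$$
U_{1/\eta}\le K\Gamma_K+CK\log\log n+C\log n
$$

uniformly, w.h.p. The lemma follows from (A.1). ∎

### A.4. Construction of good fits

The next lemma uses the higher-order kernel correction familiar from Shen, Tokdar and Ghosal (2013) and Norets and Pati (2017).

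**LEMMA 6.** *Let $\Psi:\mathbb R^j\to\mathbb R$ have bounded derivatives of every positive order. Let $Q$ be a box with sides at least one, and let $J$ be a positive integer. For $0<\tau\le\tau_0$ there is a mixture $q(y\mid v)=\sum_k\pi_k(v)\phi(y-\mu_k;1)$, with logits affine in $v$ and at most $C|Q|\tau^{-2j-3}$ components, such that*

$$
\sup_{v\in Q}\int|q(y\mid v)-\phi(y-\Psi(v);2)|\,dy\le C\tau^J .
$$

*Here $C$ and $\tau_0$ depend only on $j$, $J$ and the derivative bounds.*

*Proof.* Put $F(\mu,v)=\phi(\mu-\Psi(v);1)$. Its derivatives of order $i$ are bounded by $C(1+|\mu-\Psi(v)|)^iF$. Let $\Delta$ be the Laplacian in $v$, let $\phi_\tau$ be the $\mathcal N(0,\tau^2I_j)$ density, and define

$$
F_\tau=\sum_{i=0}^{J-1}\frac{(-\tau^2\Delta/2)^i}{i!}F .
$$

By the heat equation, the derivative of $\phi_\tau*F_\tau$ with respect to $\tau^2$ is $\phi_\tau*\{(\Delta/2)(-\tau^2\Delta/2)^{J-1}F\}/(J-1)!$. Hence $\int|\phi_\tau*F_\tau-F|\,d\mu\le C\tau^{2J}$, uniformly in $v$. It follows that

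$$
\iint F_\tau(\mu,v')\,\phi_\tau(v-v')\,\phi(y-\mu;1)\,d\mu\,dv'
$$

is within $C\tau^{2J}$ of $\phi(y-\Psi(v);2)$ in $L^1(dy)$.

Replace this integral by its Riemann sum on $\tau^2\mathbb Z^{j+1}$. For $i=J+j+2$, Poisson summation bounds the error by $C\tau^{2i}$ times the sum of the $L^1(d\mu\,dv')$ norms of the $i$th derivatives of the integrand. After integration over $y$ these norms are $O(\tau^{-i})$, so the error is $O(\tau^J)$.

Discard the lattice points with $\operatorname{dist}(v',Q)>1$ or $|\mu-\Psi(v')|>\tau^{-1/2}$. By Gaussian tail bounds, their contribution is smaller than every power of $\tau$. At most $C|Q|\tau^{-2j-3}$ points remain, and at each of them $F_\tau=F\{1+O(\tau)\}>0$.

Normalizing the sum to a density at most doubles the $L^1$ error. The factor $\exp\{-\|v\|^2/(2\tau^2)\}$ cancels in the normalization, so the logits are affine in $v$. ∎

Define

$$
\mathcal M_n=\max_{K\le n}\Big\{\ell_K-\frac{\lambda(d+3)}2K\log n\Big\}-\ell^\circ .
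$$

The maximum is attained at $\hat K$. Put $N_n=(n/\log n)^{(m+1)/(m+5)}$ and $\gamma'=(m+1)/(m+9)$.

**LEMMA 7.** *Suppose $r(z)=h(Az)$ as in (C3), without requiring the curvature condition. For every fixed $\nu>0$, w.h.p.,*

$$
\mathcal M_n\ge
\begin{cases}
-CN_n\log n,&\omega<\rho,\\
-n^{\gamma'+\nu},&\omega=\rho,\\
-n^{\nu},&\omega>\rho .
\end{cases}
$$

*Proof.* We may take $\nu$ small. Set $\alpha=\alpha^*$. For $0<\epsilon\le1/2$, cover $A[-1,1]^d$ by $O(\epsilon^{-m/2})$ cubes of a grid with side $\epsilon^{1/2}$ and centers $c_j$.

Mixtures constructed separately on these cubes can be joined. Add $M(2c_j^\top Az-\|c_j\|^2)$ to all logits belonging to cube $j$, and let $M\to\infty$. This selects the cube containing $Az$, and almost surely no $Az_i$ lies on a boundary. So the log-likelihood of the piecewise model is at most $\ell_K$, where $K$ is its total number of components.

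On cube $j$, the affine function $a_j(z)=\beta+h(c_j)+\nabla h(c_j)^\top(Az-c_j)$ is within $C\epsilon$ of $\beta+r(z)$. Its range there has length $O(\epsilon^{1/2})$.

*Case $\omega<\rho$.* Take $s=\eta$ and $\sigma_k=0$. Cover the range of $a_j$ by $O(\epsilon^{-1/2})$ means $\mu_k\in\beta+h(c_j)+\epsilon\mathbb Z$. The logits $M\{2\mu_ka_j(z)-\mu_k^2\}$ select the nearest mean as $M\to\infty$. This is the partition into cubes and slabs of Davydov (2012).

The treated residuals are $\xi_i$ plus a function of $z_i$ bounded by $C\epsilon$. Thus

$$
K\le C\epsilon^{-(m+1)/2},\qquad \ell_K\ge\ell^\circ-Cn\epsilon^2-O_p(n^{1/2}\epsilon).
$$

Choose $\epsilon=(\log n/n)^{2/(m+5)}$, so that $K\le CN_n$ and $n\epsilon^2=N_n\log n$.

*Cases $\omega\ge\rho$.* On cube $j$, let $v=(v_0,v_1)$ with $v_0=a_j(z)/\epsilon$ and $v_1=(Az-c_j)/\epsilon^{1/2}$. This vector is affine in $z$ and lies in a box of volume $O(\epsilon^{-1/2})$ with sides at least one. Let $\chi_0$ be a fixed smooth, compactly supported function equal to one on $[-1/2,1/2]^m$, and put

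$$
\Psi(v)=v_0+\frac{\chi_0(v_1)}{\epsilon}\big\{h(c_j+\epsilon^{1/2}v_1)-h(c_j)-\epsilon^{1/2}\nabla h(c_j)^\top v_1\big\}.
$$

Then $\epsilon\Psi(v)=\beta+r(z)$ on the cube. The derivatives of $\Psi$ of each positive order are bounded uniformly over the cubes and over $\epsilon$.

Apply Lemma 6 in dimension $m+1$, with $\tau=n^{-2/J}$ and $J$ so large that $\tau^{-2m-5}\le n^{\nu/2}$. Multiply the response by $\epsilon$ and add independent $\mathcal N(0,1-2\epsilon^2)$ noise. After joining the cubes, we have a model with

$$
K\le C\epsilon^{-(m+1)/2}n^{\nu/2}
$$

components of variance $1-\epsilon^2$. Its conditional density is uniformly within $Cn^{-2}$ of the $\mathcal N(\beta+r(z),1)$ density in $L^1$. Its likelihood ratio to the true law of the treated sample therefore tends to one in $L^1$.

If $\omega>\rho$, fix $\epsilon$ with $1-\epsilon^2\ge V$, and take $s=V$ and $\sigma_k^2=1-\epsilon^2-V$. The log-likelihood is $\ell^\circ+o_p(1)$, and $K\le Cn^{\nu/2}$.

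If $\omega=\rho$, take $s=1-\epsilon^2$ and $\sigma_k=0$. The placebo residuals have variance one, so the loss relative to $\ell^\circ$ is $O(n\epsilon^4)+O_p(n^{1/2}\epsilon^2)+o_p(1)$. Choose $\epsilon=n^{-2/(m+9)}$, for which $n\epsilon^4=\epsilon^{-(m+1)/2}=n^{\gamma'}$.

In each case $K\le n$ for large $n$, and subtracting the penalty gives the stated bound. ∎

### A.5. Proofs of the theorems

We work on the event on which the conclusions of the preceding lemmas hold.

*Proof of Theorem 1.* Here $\eta>1$. Combining (A.1), Lemma 2, (A.4) and Lemma 3 gives

$$
\ell_K\le\ell^\circ+CK\log n-cnK^{-4/(m+1)}\qquad\text{for all }K\le n .
$$

If $\hat K\le N_n$, comparison with Lemma 7 yields

$$
n\hat K^{-4/(m+1)}\le CN_n\log n=CnN_n^{-4/(m+1)} .
$$

Hence $\hat K\ge cN_n$ in either case.

Under (3.1), choose $t\in(1,\eta)$ with $(d+1-\gamma)/t<\lambda(d+3)/2$. If $\hat K\ge N_n$, then $\log\hat K\ge\{\gamma-o(1)\}\log n$, and Lemma 5 gives $\mathcal M_n\le-c\hat K\log n$. By Lemma 7, $\hat K\le CN_n$. ∎

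*Proof of Theorem 2.* The case $\omega<\rho$ follows from Theorem 1.

If $\omega\ge\rho$ and $\lambda\ge2$, the penalty per component is at least $(d+3)\log n$, whereas $\Gamma_K\le(d+2)\log n$. Lemma 5 gives $\mathcal M_n\le-\tfrac12\hat K\log n+C\log n$. Lemma 7 then yields both upper bounds, since $\nu$ is arbitrary.

It remains to prove the lower bound for $\omega=\rho$ and $\lambda\ge1$. By (A.2), Lemma 2, (A.4) and Lemma 3,

$$
\ell_K\le\ell^\circ+CK\log n-cn\kappa K^{-4/(m+1)}+Cn\kappa^2\qquad\text{for }0\le\kappa\le\tfrac12 .
$$

Taking $\kappa$ to be a small constant multiple of $K^{-4/(m+1)}$ gives

$$
\ell_K\le\ell^\circ+CK\log n-cnK^{-8/(m+1)} .
$$

If $\hat K\le n^{\gamma'}$, Lemma 7 implies $n\hat K^{-8/(m+1)}\le Cn^{\gamma'+\nu}$. Thus $\hat K\ge cn^{\gamma'-\nu(m+1)/8}$ w.h.p., for every $\nu>0$. ∎

*Proof of Theorem 3.* Lemma 7 always applies with $m=d$ and $A=I$. It gives $\mathcal M_n\ge-n^{1-c}$, and hence $\ell(\hat\Theta)\ge\ell^\circ-n^{1-c}-1$.

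Suppose that $\hat K\le n/\log^2n$. By (A.1) and Lemma 2, the fit satisfies

$$
\|\hat\alpha-\alpha^*\|^2+(\hat s-s^*)^2+\big(1-\mathbb Ef_{1/\eta}^{1/2}\big)\le C/\log n, \tag{A.7}
$$

where all three terms are nonnegative. Let $\hat\varphi_z$ be the characteristic function of $\hat G_z$, and put

$$
\varphi_z(t)=\exp\{\mathrm it(\beta+r(z))-(\omega^2-\rho^2)_+t^2/2\}.
$$

We claim that (A.7) implies, for each $t$,

$$
\mathbb E_z|\hat\varphi_z(t)-\varphi_z(t)|\le\epsilon_n(t), \tag{A.8}
$$

with deterministic $\epsilon_n(t)\to0$.

If $\eta>1$, then (A.4) gives $D_{1/\eta}\le C/\log n$. Also $\hat\sigma_k^2=\eta/\hat w_k-\hat s$ and $\hat s\to\eta$. Thus, on average over $z$, all but a vanishing share of the weight lies on components with $\hat\mu_k$ near $\beta+r(z)$ and $\hat\sigma_k^2$ near zero. This gives (A.8).

If $\eta=1$, the last term in (A.7) is the average squared Hellinger distance between $\hat G_z*\mathcal N(0,\hat s)$ and $\mathcal N(r_{\hat\alpha}(z),1)$. Their characteristic functions are therefore close on average. Dividing by $e^{-\hat st^2/2}$ and using $1-s^*=\omega^2-\rho^2$ gives (A.8).

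To prove divergence, fix $M$ and suppose $\hat K\le M$. Draw independent covariate vectors $z^{(0)},\dots,z^{(M)}$. The matrix $\{\hat\varphi_{z^{(j)}}(lt_0)\}_{j,l=0}^M$ has rank at most $M$, so its determinant is zero. The corresponding matrix for $\varphi$ is, up to nonzero column factors, a Vandermonde matrix in $\exp\{\mathrm it_0(\beta+r(z^{(j)}))\}$. Since $r$ is continuous and nonconstant, its expected absolute determinant is positive for a small fixed $t_0>0$. The determinant is Lipschitz on bounded matrices, so this contradicts (A.8) for large $n$. Hence $P(\hat K\le M)\to0$.

Finally, let $\lambda>2d/(d+3)$. For $K>n/\log^2n$ we have $\Gamma_K\le\{d+o(1)\}\log n$. If $\hat K$ were in this range, Lemma 5 would give $\mathcal M_n\le-cn/\log n$, contrary to $\mathcal M_n\ge-n^{1-c}$. So (A.8) holds w.h.p.

The integral of the absolute difference of two characteristic functions against $e^{-t^2}dt$ metrizes weak convergence. Hence $\hat G_z$ converges weakly to the stated limit in probability, jointly in the data and $z$. Since $d_L$ is bounded, the theorem follows. ∎
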